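# THE TWO READINGS OF THE P₂-PROPERTY AND THE TRANSFORMATION AXAᵀ IN SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

The $P_2$-property of a linear transformation $L$ forbids $(X-Y)L(X-Y)(X+Y)$ to be negative semidefinite for distinct positive semidefinite $X$ and $Y$. This product need not be symmetric, and the condition has been read both with and without a symmetry requirement. The transformation $M_A(X)=AXA^T$ separates the two readings: it can have the $P_2$-property in the symmetric sense while the product has a negative definite quadratic form. We show that it is the only transformation that can do so at every block size. Precisely, let $L$ act on all real $n\times n$ matrices and commute with transposition. Suppose that $L$ has the $P_2$-property and that some such product is negative definite on the range of $X+Y\ne0$. Then all block extensions of $L$ have the GUS-property if and only if $L=M_A$ with $A$ positive definite. We also show that if $L$ is not of the form $M_A$ and all its block extensions have the $P_2$-property, then its eigenvalues have nonnegative real parts. If such an $L$ is normal, it is monotone.

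## 1. Introduction.

Let $S^n$ denote the real symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. For a linear transformation $L$ on $S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem SDLCP$(L,Q)$ asks for $X$ with

$$X\succeq0,\qquad L(X)+Q\succeq0,\qquad \langle X,L(X)+Q\rangle=0;$$

see Kojima et al. (1997). Gowda and Song (2000) introduced the $P_2$-property as a sufficient condition for global unique solvability (GUS). Parthasarathy et al. (2002) proved that strong monotonicity implies the $P_2$-property and asked about the converse. Gowda et al. (2003) established the converse for self-adjoint transformations and for normal Lyapunov and Stein transformations. They also showed that $P_2$ and GUS coincide for $M_A(X)=AXA^T$. Both hold exactly when $A$ or $-A$ is positive definite (see Bhimashankaram et al. 2013), so the converse fails in general.

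Yet Example 2 of Parthasarathy et al. (2002) gives a positive definite $A$ for which $M_A$ is said to lack the $P_2$-property. The explanation is that the product $(X-Y)L(X-Y)(X+Y)$ in that example has a negative definite quadratic form but is not symmetric. Thus two properties have gone by one name. This suggests a question: which other transformations behave as $M_A$ does in that example?

Negative definiteness survives small perturbations, so one does not expect a short list in a fixed dimension. But the usual transformations are given by formulas, and the usual criteria for them, such as positive definiteness of $A$, are unaffected when $A$ is replaced by $\operatorname{diag}(A,\dots,A)$. We therefore ask which formulas behave in this way however often their coefficients are repeated.

Theorem 4 shows that $M_A$ is the only one. For any other formula with the $P_2$-property, a single negative definite product forces some SDLCP of larger order to have two solutions. This yields a partial converse to the theorem of Parthasarathy et al. for normal transformations (Corollary 1). It also shows that, for suitable $A$, replacing $M_A$ by $M_A+\varepsilon I$ destroys uniqueness at large block sizes for every $\varepsilon>0$ that is too small to make the problem monotone (Corollary 2).

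The proof borrows four ideas from elsewhere: Choi's (1975) description of completely positive maps, the construction of a norm from all products of a family of operators (Rota and Strang 1960), the tensor power argument of Aubrun and Nechita (2011), and the fact that the Volterra operator is a rank-one perturbation of a skew-adjoint operator (Gohberg and Krein 1970).

### 1.1. Preliminaries.

We use the following conventions.

(1) A real matrix $A$ is positive definite if $z^TAz>0$ for all real $z\neq0$. The symbols $\succeq$ and $\succ$ are reserved for symmetric or Hermitian matrices.

(2) A matrix is stable if all its eigenvalues have negative real part. By Lyapunov's theorem, a real $Z$ is stable if and only if $ZS+SZ^T\prec0$ for some $S\succ0$.

(3) $\|x\|_p$ is the Schatten $p$-norm. A contraction is a complex, possibly rectangular, matrix $K$ with $\|K\|_\infty\le1$.

(4) $A\otimes B$ is the Kronecker product, and $A\boxtimes B$ is the operator $x\mapsto AxB^T$. Real operators are extended linearly to complex matrices.

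**Definition 1.** A *transformation* is a linear map $L$ on $R^{n\times n}$ with $L(X^T)=L(X)^T$. Its $k$th *block extension* $L_k$ applies $L$ to each $n\times n$ block of a matrix of order $nk$. We call $L$ *multiplicative* if $L=\pm M_A$ on $R^{n\times n}$ for some real $A$.

Every linear map on $S^n$ is the restriction of a transformation. We write

$$L=\sum_{\ell=1}^rA_\ell\boxtimes B_\ell$$

with real coefficients and $r$ minimal, so that the $A_\ell$ are linearly independent, as are the $B_\ell$. Then $L_k$ has the coefficients $I_k\otimes A_\ell$ and $I_k\otimes B_\ell$. We use the subscript $k$ in the same way for any operator on square matrices. Commuting with transposition means that also $L=\sum B_\ell\boxtimes A_\ell$. Hence $L$ is multiplicative exactly when $r\le1$.

**Definition 2.** For $X,Y\in S^n$ put $\Phi(X,Y)=(X-Y)L(X-Y)(X+Y)$.

(1) $L$ has the GUS-property if SDLCP$(L,Q)$ has exactly one solution for every $Q\in S^n$.

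(2) $L$ is monotone (strongly monotone) if $\langle L(X),X\rangle\ge0$ ($>0$) for all nonzero $X\in S^n$.

(3) $L$ has the $P_2$-property if $X=Y$ whenever $X,Y\succeq0$ and $\Phi(X,Y)$ is symmetric and negative semidefinite.

(4) $L$ has the $P_2^\sharp$-property if $X=Y$ whenever $X,Y\succeq0$ and $z^T\Phi(X,Y)z\le0$ for all $z$.

(5) Matrices $X,Y\succeq0$, not both zero, form a *negative pair* for $L$ if $z^T\Phi(X,Y)z<0$ for all nonzero $z$ in the range of $X+Y$.

A negative pair is thus a strict violation of the $P_2^\sharp$-property. Taking $X=vv^T$ and $Y=0$ shows that the $P_2$-property implies $\langle L(vv^T),vv^T\rangle>0$ for all $v\ne0$. We will mostly need only the weaker condition

$$\langle L(vv^T),vv^T\rangle\neq0\quad\text{for some }v\in R^n.\tag{N}$$

**Theorem 1** (Gowda and Song 2000). *The $P_2$-property implies the GUS-property. The GUS-property holds whenever each SDLCP$(L,Q)$ has at most one solution.*

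**Theorem 2** (Gowda et al. 2003). *If $A$ is positive definite, then $M_A$ has the $P_2$-property.*

Since the reading matters here, we include a short verification. Suppose $\Phi(X,Y)\preceq0$ and put $D=X-Y$. After compressing to the range of $X+Y$, we may assume $X+Y\succ0$. Then $DADA^T$ is diagonalizable with real nonpositive eigenvalues. If $w$ is a real eigenvector for the eigenvalue $-\lambda$ and $u=DA^Tw$, then $u^TAu=-\lambda w^TAw\le0$, so $u=0$. The eigenvectors span, so $D=0$.

## 2. Main results.

Strong monotonicity implies $P_2^\sharp$, by the proof of Theorem 4 in Parthasarathy et al. (2002), and $P_2^\sharp$ implies $P_2$. Neither implication can be reversed.

**Example 1** (Parthasarathy et al. 2002). Let $L=M_A$ and

$$A=\begin{bmatrix}1&3\\-2&1\end{bmatrix},\quad X=\begin{bmatrix}2&-2\\-2&2\end{bmatrix},\quad Y=2I.\qquad\text{Then}\quad\Phi(X,Y)=\begin{bmatrix}-48&-24\\136&-128\end{bmatrix}.$$

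So $(X,Y)$ is a negative pair, while $M_A$ has the $P_2$-property by Theorem 2.

**Example 2.** Let $n=2$ and $L(X)=X-3x_{22}E_{11}$, where $E_{jl}$ denotes a matrix unit. Since $\langle L(I),I\rangle=-1$, $L$ is not monotone. Suppose that $X\ne Y$ violate $P_2^\sharp$. For unit vectors $v$ we have $\langle L(vv^T),vv^T\rangle=1-3v_1^2v_2^2>0$, so $X+Y$ must have rank two.

Put $D=X-Y=\left[\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right]$. The eigenvalues of $DL(D)$ have nonpositive real parts. Hence $\det D\cdot\det L(D)\ge0$ and

$$a^2+c^2+2b^2-3ac=(a-c)^2+b^2-\det D\le0.$$

As $D\ne0$, this gives $\det D>0$ and $a^2<3ac$. Then $ac<3c^2$, so $\det L(D)=ac-3c^2-b^2<0$, a contradiction. Thus $L$ has the $P_2^\sharp$-property.

The next theorem is the basis of everything that follows.

**Theorem 3.** *Let $L$ be a transformation that satisfies* (N) *and is not multiplicative. The following statements are equivalent.*

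(i) *$L_k+M_W$ is nonsingular on $S^{nk}$ for every $k$ and every real $W\succ0$.*

(ii) *No $L_k$ has a negative pair.*

*Both hold if every $L_k$ has the GUS-property.*

We prove it after three lemmas and three propositions. The plan for (i) $\Rightarrow$ (ii) is as follows. When $r\ge2$, small two-sided multiplications can be produced as perturbations inside Schur complements of the $L_k$ (Proposition 1). Nonsingularity under these perturbations forces a bound, independent of $k$, in some Schatten norm (Proposition 2). Such a bound excludes negative pairs (Proposition 3).

**Lemma 1.** *$L$ has a negative pair if and only if, for some nonzero $D\in S^n$, the restriction of $DL(D)$ to the range of $D$ is stable.*

**Proof.** Given $X,Y\succeq0$, write $X+Y=USU^T$ and $D=X-Y=UD_0U^T$, where $U^TU=I$ and $S\succ0$. The matrix of $DL(D)$ on the range of $U$ is $Z=D_0U^TL(D)U$, and $U^T\Phi(X,Y)U=ZS$. For a negative pair, $Z$ is stable. In particular, $D_0$ is nonsingular, so $D$ and $U$ have the same range.

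Conversely, let the columns of $U$ be an orthonormal basis of the range of $D$, and let $Z$ be stable. Choose $S\succ0$ with $ZS+SZ^T\prec0$, and scale it so that $S\pm D_0\succeq0$. The matrices $U(S\pm D_0)U^T/2$ form a negative pair. □

For a complex matrix $x$ of order $nk$ and any complex matrix $C$, put

$$H(x)=\begin{bmatrix}0&x\\x^*&0\end{bmatrix},\qquad C^R=\begin{bmatrix}\operatorname{Re}C&-\operatorname{Im}C\\\operatorname{Im}C&\operatorname{Re}C\end{bmatrix},$$

where real and imaginary parts are taken entrywise. The map $C\mapsto C^R$ preserves products and adjoints, and

$$L_{4k}\big(H(x)^R\big)=H(L_kx)^R.\tag{1}$$

**Lemma 2.** *If every $L_k$ has the GUS-property, then* (i) *of Theorem 3 holds. If* (i) *holds, then $L_k+W\boxtimes W'$ is nonsingular on complex matrices for all $k$ and all Hermitian $W,W'\succ0$.*

**Proof.** Suppose $L_k(D)=-WDW$ with $0\ne D\in S^{nk}$. Write $W^{1/2}DW^{1/2}=C_1-C_2$ with $C_j\succeq0$ and $C_1C_2=0$. Put

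$$X_j=W^{-1/2}C_jW^{-1/2},\qquad Y_j=W^{1/2}C_{3-j}W^{1/2}.$$

Then $X_jY_j=0$ and $Y_1-Y_2=L_k(X_1-X_2)$. So $X_1\ne X_2$ both solve SDLCP$(L_k,Y_1-L_k(X_1))$.

Next suppose $L_kx=-WxW'^T$ with $x\ne0$. By (1), $H(x)^R$ lies in the kernel of $L_{4k}+M_V$, where $V=\operatorname{diag}(W,W'^T)^R\succ0$. □

**Proposition 1.** *Let $L$ satisfy the hypotheses and statement* (i) *of Theorem 3, and suppose $L$ is not self-adjoint on $R^{n\times n}$. Let $U$ be a real $n\times m$ matrix, and put $L_U(x)=U^TL(UxU^T)U$. Arbitrarily close to $L_U$ there is a real operator $\Lambda$ for which some $\delta>0$ has the following property:*

$$\Lambda_k+W\boxtimes W'+z\,K\boxtimes K'\ \text{ is nonsingular}\tag{2}$$

*for all $k$, all Hermitian $W,W'\succ0$ and contractions $K,K'$ of order $mk$, and all complex $z$ with $|z|\le\delta$.*

The operator $\Lambda$ need not commute with transposition.

**Proof.** *Step 1. Choice of constants.* Define $\alpha(\tau)=(\operatorname{tr}\tau A_\ell)_\ell$ and $\beta(\tau)=(\operatorname{tr}\tau B_\ell)_\ell$. Both maps take $R^{n\times n}$ onto $R^r$. For $c\in R^r$ put $A_c=\sum c_\ell A_\ell$, so that $\alpha(\tau)\cdot c=\operatorname{tr}(\tau A_c)$.

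By (N), $A_{\beta(vv^T)}$ is not skew-symmetric for some $v$. Suppose $A_{\beta(\sigma)}$ were symmetric for every $\sigma\in S^n$. Then $\sum(A_\ell-A_\ell^T)\boxtimes(B_\ell+B_\ell^T)=0$. Since $L=\sum B_\ell\boxtimes A_\ell$, we would also have $\sum(A_\ell+A_\ell^T)\boxtimes(B_\ell-B_\ell^T)=0$. Adding these gives $L=L^*$, which is excluded. Avoiding two proper subspaces of $S^n$, we can therefore fix a real $\sigma\succ0$ such that, with $b=\beta(\sigma)$, the matrix $A_b$ is neither symmetric nor skew-symmetric.

Fix a real $\rho\succ0$ such that $a=\alpha(\rho)$ satisfies $\mu:=a\cdot b\ne0$. The hyperplane $\{\tau:\alpha(\tau)\cdot b=0\}$ and $\rho$ together span $R^{n\times n}$, and $\alpha$ has rank $r\ge2$. Hence neither $\alpha(\tau)=0$ nor $\alpha(\tau^T)\in Ra$ can hold on the whole hyperplane. So there is a real $\tau$ for which $e=\alpha(\tau)$ and $f=\alpha(\tau^T)$ satisfy

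$$e\cdot b=0,\qquad e\neq0,\qquad f\notin Ra.$$

For a real $\tau'$ put $e'=\beta(\tau')$, $f'=\beta(\tau'^T)$, and $d=(f\cdot f')b-(f\cdot b)f'$. We have $a\cdot d=f'\cdot(\mu f-(f\cdot b)a)$, and the vector $\mu f-(f\cdot b)a$ is nonzero. So we can fix $\tau'$ with

$$e\cdot e'\ne0,\qquad a\cdot d\ne0.$$

For $\kappa>0$ put

$$\hat A_\ell=U^TA_\ell U+\kappa a_\ell I,\qquad\hat B_\ell=U^TB_\ell U+\kappa b_\ell I,\qquad\hat A_c=\sum c_\ell\hat A_\ell.$$

As $a\cdot b$ and $a\cdot d$ are nonzero, $\hat A_b$ and $\hat A_d$ are nonsingular for small $\kappa$. For $\eta>0$ define

$$F=-\eta^4(e\cdot e')\hat A_d\hat A_b^{-1},\qquad
\Lambda=\sum_\ell\hat A_\ell\boxtimes\hat B_\ell+\Big(\frac{124}{\mu}F-16\eta^2\hat A_{f'}\hat A_b^{-1}\hat A_{e'}\Big)\boxtimes I.$$

Then $F$ is nonsingular and $\Lambda$ is real. Taking first $\kappa$ and then $\eta$ small brings $\Lambda$ as close to $L_U$ as we wish.

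*Step 2. An enlarged operator.* Write each $u\in\{1,\dots,16\}$ as $u=1+4j+j'$ with $0\le j,j'\le3$, and put

$$\nu_u(z)=\mu^{-1}+i^{\,j+j'}z.$$

Because $A_b$ is neither symmetric nor skew-symmetric, $C\mapsto\operatorname{tr}(CA_b)$ maps the Hermitian matrices onto $\mathbb C$. So on some disc $|z|\le\delta_0$ there are continuous Hermitian $\rho_u(z)\succ0$, close to $\rho$, with $\operatorname{tr}(\rho_u(z)A_b)=1/\nu_u(z)$.

Let $\mathcal R(z)$ be the Hermitian block matrix, indexed by $0,\dots,16$, whose nonzero blocks are

$$\mathcal R_{00}=\kappa\rho,\qquad\mathcal R_{0u}=\eta\tau,\qquad\mathcal R_{u0}=\eta\tau^T,\qquad\mathcal R_{uu}=\rho_u(z).$$

Define $\mathcal R'$ in the same way from $\kappa\sigma,\eta\tau',\eta\tau'^T,\sigma$. Take $\eta$ so small that both are positive definite on the disc. None of these choices depends on $k$.

If $\xi_u$ is obtained by stacking the columns of the $u$th block row of $\mathcal R^{1/2}$, then $\operatorname{tr}(\mathcal R_{vu}A)=\xi_u^*(I\otimes A)\xi_v$. Hence the map $\varphi_z(A)=[\operatorname{tr}(\mathcal R_{vu}A)]_{u,v}$ has the form $A\mapsto V^*(I\otimes A)V$, with $V$ continuous in $z$. This form is preserved by sums, compressions, and Kronecker products with an identity matrix.

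Now fix $k$. Let $E=\mathbb C^{mk}$, and let $J:E\to E\oplus E$ be the inclusion of the first summand. For the rest of this proof, a matrix $C$ of order $m$ acts on $E$ as $I_k\otimes C$. On $E\oplus(E\oplus E)^{16}$, with summands numbered $0,\dots,16$, define matrices with the following nonzero blocks:

| | $(0,0)$ | $(u,0)$ | $(0,u)$ | $(u,u)$ |
|---|---|---|---|---|
| $\tilde A_\ell$ | $\hat A_\ell$ | $\eta e_\ell J$ | $\eta f_\ell J^*$ | $\operatorname{tr}(\rho_u(z)A_\ell)I$ |
| $\tilde B_\ell$ | $\hat B_\ell$ | $\eta e'_\ell J$ | $\eta f'_\ell J^*$ | $b_\ell I$ |

Here $\tilde A_\ell$ is a compression of $\varphi_z(A_\ell)\otimes I$, with $U^TA_\ell U$ added in the block $(0,0)$. The matrix $\tilde B_\ell$ arises likewise from $\mathcal R'$. Therefore

$$\tilde A_\ell=V^*(I_N\otimes A_\ell)V,\qquad\tilde B_\ell=V'^*(I_N\otimes B_\ell)V'$$

for some $N,V,V'$ independent of $\ell$, with $V$ continuous in $z$. Put $\tilde L_z=\sum\tilde A_\ell\boxtimes\tilde B_\ell$.

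Let $\mathcal Z$ be the class of uniform limits of continuous zero-free functions on $|z|\le\delta_0$. For $G,G'\succ0$,

$$\det\big(I+(G\boxtimes G')\tilde L_z\big)=\det\big(I+(VGV^*\boxtimes V'G'V'^*)L_N\big).\tag{3}$$

By Lemma 2, the right side becomes zero-free when $\varepsilon I$ is added to $VGV^*$ and to $V'G'V'^*$, for any $\varepsilon>0$. So the function (3) belongs to $\mathcal Z$.

*Step 3. Passage to a principal minor.* Fix $W,W',K,K'$. For $0\le j\le3$ let

$$C_j=\tfrac12I+\tfrac14(i^{-j}K+i^jK^*),\qquad P_j=\begin{bmatrix}C_j&(C_j-C_j^2)^{1/2}\\(C_j-C_j^2)^{1/2}&I-C_j\end{bmatrix}.$$

Then $0\preceq C_j\preceq I$, the matrix $P_j$ is an orthogonal projection, and

$$J^*P_jJ=C_j,\qquad\sum_jC_j=2I,\qquad\sum_ji^jC_j=K.\tag{4}$$

Define $C_j'$ and $P_j'$ from $K'$ in the same way.

Take $G$ and $G'$ block diagonal. On summand $0$ let them be $W^{-1}$ and $W'^{-1}$. On summand $u=1+4j+j'$ let them be, respectively,

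$$t^{-6u}\big(tP_j+t^{-2}(I-P_j)\big)\qquad\text{and}\qquad t^{6u}\big(tP'_{j'}+t^{-2}(I-P'_{j'})\big).$$

Put $\Pi_{uu}=P_j\boxtimes P'_{j'}$, and $\Pi_{uv}=I$ for $u<v$.

The operator $G\boxtimes G'$ acts separately on the blocks $x_{uv}$ of a matrix $x$, and it has an eigenbasis independent of $t$. As $t\to\infty$, its eigenvalues tend to infinity on the blocks with $u<v$ and to zero on those with $u>v$. For $u=v\ge1$, they tend to infinity on the range of $\Pi_{uu}$ and to zero on its kernel. Let

$$\mathcal A=\{x:\ x_{uv}=0\text{ for }u>v,\ \ x_{uu}=\Pi_{uu}x_{uu}\text{ for }u\ge1\}.$$

Divide (3) by the determinant of $G\boxtimes G'$ on $\mathcal A$, and let $t\to\infty$. The convergence is uniform in $z$. The limit is the determinant of the compression of $\tilde L_z$ to $\mathcal A$, with $W\boxtimes W'$ added on the block $x_{00}$. This determinant therefore belongs to $\mathcal Z$.

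*Step 4. The Schur complement.* We eliminate all blocks except $x_{00}$. Since $e\cdot b=0$ and $x_{u0}=0$ for $u\ge1$, the equations for these blocks are

$$\nu_u^{-1}x_{uv}+\eta^2(e\cdot e')\Pi_{uv}(J\boxtimes J)x_{00}=0\qquad(1\le u\le v),\tag{5}$$

$$(\hat A_b\boxtimes I)x_{0v}+\eta(f\cdot b)(J^*\boxtimes I)\sum_{u=1}^vx_{uv}+\eta(\hat A_{e'}\boxtimes J)x_{00}=0\qquad(v\ge1).\tag{6}$$

This system is block triangular in the eliminated unknowns, and its determinant is continuous and zero-free in $z$.

Put $s=(J^*\boxtimes J^*)\sum_{1\le u\le v}x_{uv}$. Note that $\sum_u(16-u)=120$ and $\sum_ui^{j+j'}(16-u)=0$. So (4) and (5) give

$$s=-\eta^2(e\cdot e')\sum_u\nu_u\big(C_j\boxtimes C'_{j'}+(16-u)I\big)x_{00}
=-\eta^2(e\cdot e')\Big(\frac{124}{\mu}I+zK\boxtimes K'\Big)x_{00}.$$

The $(0,0)$ block of $\tilde L_zx$ is

$$\sum_\ell(\hat A_\ell\boxtimes\hat B_\ell)x_{00}+\eta\sum_{v\ge1}(\hat A_{f'}\boxtimes J^*)x_{0v}+\eta^2(f\cdot f')s.$$

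By (6) and the definition of $d$, this equals

$$\sum_\ell(\hat A_\ell\boxtimes\hat B_\ell)x_{00}-16\eta^2(\hat A_{f'}\hat A_b^{-1}\hat A_{e'}\boxtimes I)x_{00}+\eta^2(\hat A_d\hat A_b^{-1}\boxtimes I)s,$$

which is $\big(\Lambda_k+z(FK)\boxtimes K'\big)x_{00}$. It follows that the polynomial

$$g(z)=\det\big(\Lambda_k+W\boxtimes W'+z(FK)\boxtimes K'\big)$$

belongs to $\mathcal Z$.

An isolated zero of $g$ in the open disc would give a nonzero winding number on a small circle. Every continuous function sufficiently close to $g$ would then have a zero. So $g$ is either identically zero or zero-free for $|z|<\delta_0$.

Suppose $T=\Lambda_k+W\boxtimes W'$ is nonsingular. Then $g(0)\ne0$, so $T^{-1}((FK)\boxtimes K')$ has spectral radius at most $1/\delta_0$. Its trace has modulus at most $(mk)^2/\delta_0$. Letting $K$ and $K'$ run through the matrix units, we obtain a bound on $T^{-1}$ that is independent of $W$ and $W'$.

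For arbitrary $W,W'\succ0$, the operator $\Lambda_k+tW\boxtimes W'$ is nonsingular for all but finitely many $t$. Letting $t\to1$ and using this bound shows that $T$ is always nonsingular. Hence (2) holds with $\delta=\delta_0/(2\|F^{-1}\|_\infty)$. □

**Proposition 2.** *If $\Lambda$ and $\delta$ satisfy* (2), *then there is $p\in[1,\infty]$ such that*

$$\|(\Lambda_k+W\boxtimes W')x\|_p\ge\delta\|x\|_p\tag{7}$$

*for all $k$, all Hermitian $W,W'\succ0$, and all complex $x$ of order $mk$.*

**Proof.** Let $\mathcal T$ be the family of all operators $\delta(\Lambda_k+W\boxtimes W')^{-1}$. A *chain* is a composition of members of $\mathcal T$ and maps $K\boxtimes K'$, where $K$ and $K'$ are rectangular contractions. For a matrix $x$ of any size, let $N(x)$ be the supremum of $|\chi(x)|$ over all chains $\chi$ that apply to $x$ and take values in the $1\times1$ matrices.

We first show that $N(1)=1$. Otherwise, after rescaling the last map by a scalar of modulus less than one, there is a chain with

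$$\Gamma_qT_q\Gamma_{q-1}\cdots T_1\Gamma_0(1)=1.$$

Here $q\ge1$, $T_j=\delta(\Lambda_{k_j}+W_j\boxtimes W_j')^{-1}$, and each $\Gamma_j$ is a two-sided multiplication by contractions. Put $x_j=T_j\Gamma_{j-1}\cdots\Gamma_0(1)$. Then

$$(\Lambda_{k_j}+W_j\boxtimes W_j')x_j=\begin{cases}\delta\,\Gamma_{j-1}x_{j-1},&j\ge2,\\ \delta\,\Gamma_0\Gamma_qx_q,&j=1.\end{cases}$$

Let $x,W,W'$ be the direct sums of the $x_j,W_j,W_j'$. Then $x\ne0$ and $(\Lambda_k+W\boxtimes W')x=\delta(K\boxtimes K')x$, where $K$ and $K'$ are block cyclic contractions. This contradicts (2).

The function $N$ is subadditive and homogeneous, and no chain increases it. Hence it is finite, depends only on the nonzero singular values, and is nondecreasing in each of them.

Let $y$ be a square matrix. Replacing every $W,W',K,K'$ in a chain $\chi$ by $I\otimes W$, $I\otimes W'$, $I\otimes K$, $I\otimes K'$ gives a chain that sends $y\otimes x$ to $y\otimes\chi(x)$. Therefore

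$$N(y\otimes x)\ge N(y)N(x),\qquad N(y\otimes Tx)\le N(y\otimes x)\quad(T\in\mathcal T).\tag{8}$$

The sequence $\phi(h)=N(I_h)$ is nondecreasing and supermultiplicative, with $1\le\phi(h)\le h$. Put $\theta=\sup_{h\ge2}\log\phi(h)/\log h$. For each $h_0\ge2$ we have $\phi(h)\ge\phi(h_0)^{\lfloor\log h/\log h_0\rfloor}$. So for every $\varepsilon>0$ there is $c_\varepsilon>0$ with

$$c_\varepsilon h^{\theta-\varepsilon}\le\phi(h)\le h^\theta.$$

Put $p=1/\theta\in[1,\infty]$.

Let $x$ have rank $w\ge1$. The Kronecker power $x^{\otimes q}$ has at most $(q+1)^w$ distinct nonzero singular values $t$, with multiplicities $h_t\le w^q$. Thus

$$\max_t\,t\,\phi(h_t)\le N(x^{\otimes q})\le(q+1)^w\max_t\,t\,\phi(h_t).$$

The same inequalities hold for $\|x^{\otimes q}\|_p=\|x\|_p^q$, with $h_t^\theta$ in place of $\phi(h_t)$. Hence $N(x^{\otimes q})^{1/q}\to\|x\|_p$.

Permuting Kronecker factors does not change singular values. Applying (8) to one factor at a time therefore gives $N((Tx)^{\otimes q})\le N(x^{\otimes q})$. So $\|Tx\|_p\le\|x\|_p$ for all $T\in\mathcal T$, which is (7). □

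**Lemma 3.** *Let $Z$ be real and diagonalizable over $\mathbb C$, with $-Z$ stable. Let $1\le p\le2$ and $\varepsilon>0$. There are $c\succ0$ with $\|c\|_p=1$ and square matrices $\Upsilon,\Xi$ such that all eigenvalues of $\Upsilon\Xi$ are real and positive, and*

$$\|\Upsilon-c\otimes Z\|_p<\varepsilon,\qquad\|\Xi-c\otimes I\|_p<\varepsilon.$$

**Proof.** As $\varepsilon$ is arbitrary, the assertion is invariant under similarity and positive scaling of $Z$. First let $Z=\Delta^2$, where $\Delta=\operatorname{diag}(e^{i\pi\gamma/2},e^{-i\pi\gamma/2})$ and $0<\gamma<1/2$.

Let $S$ be the skew-symmetric matrix of order $2h$ with all entries above the diagonal equal to one. Let $\mathbf 1$ be the vector of ones, and put $T=S+\mathbf 1\mathbf 1^T$. Then $T$ is upper triangular with unit diagonal. The adjugate of $S$ is skew-symmetric, so $\det S=\det T=1$.

The eigenvalues of $S$ are therefore $\pm iy_1,\dots,\pm iy_h$, with $y_j>0$ and $\prod y_j=1$. In a suitable orthonormal basis, the principal power $S^\gamma$ equals $c_0\otimes\Delta$, where $c_0=\operatorname{diag}(y_j^\gamma)$. By the arithmetic-geometric mean inequality,

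$$\|c_0\|_p\ge\|c_0\|_2\ge h^{1/2}.$$

The integral formula for fractional powers gives

$$T^\gamma-S^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty t^\gamma\big[(tI+S)^{-1}-(tI+T)^{-1}\big]\,dt.$$

Both $S$ and $T$ have positive semidefinite symmetric parts, so both resolvents have operator norm at most $1/t$. Their difference is the rank-one matrix $(tI+S)^{-1}\mathbf 1\mathbf 1^T(tI+T)^{-1}$. Its Schatten norms are thus at most $\min(2/t,\,2h/t^2)$. Splitting the integral at $t=h$, we get

$$\|T^\gamma-S^\gamma\|_p=O(h^\gamma).$$

In the basis just chosen, put

$$c=\frac{c_0}{\|c_0\|_p},\qquad\Upsilon=\frac{T^\gamma(I\otimes\Delta)}{\|c_0\|_p},\qquad\Xi=\frac{(I\otimes\Delta^{-1})T^\gamma}{\|c_0\|_p}.$$

Both errors are $O(h^{\gamma-1/2})$, which tends to zero. The product $\Upsilon\Xi$ is a positive multiple of $T^{2\gamma}$, whose only eigenvalue is one.

A general $Z$ is similar to a direct sum of positive multiples of such blocks and positive scalars. For a scalar, $c=1$ works. Choose $c_j,\Upsilon_j,\Xi_j$ for the $j$th summand, and put $c=\bigotimes_jc_j$. Take the Kronecker product of $\Upsilon_j$ and of $\Xi_j$ with all the other $c_l$, ordering the factors as in $c$. This preserves the errors, since $\|c_l\|_p=1$, and it preserves positivity of the eigenvalues of the product. The direct sums over $j$ give $\Upsilon$ and $\Xi$. □

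**Proposition 3.** *If a real operator $\Lambda$ satisfies* (7) *for some $p\in[1,\infty]$ and $\delta>0$, then there is no real $x$ for which $\Lambda(x)x^T$ is stable.*

**Proof.** Suppose there is such an $x$. It is nonsingular. By Lyapunov's theorem, $-\Lambda(x)x^T=GP$ with $G$ real positive definite and $P\succ0$. With $W_0=x^{-1}Px^{-T}$, this reads $\Lambda(x)=-GxW_0$. So $\Lambda+G\boxtimes W_0$ is singular, and so is its adjoint $\Lambda^*+G^T\boxtimes W_0$.

By duality of Schatten norms, applied to the inverse operators, $\Lambda^*$ satisfies (7) with the conjugate exponent. Replacing $\Lambda,G$ by $\Lambda^*,G^T$ if necessary, we may assume that $p\le2$ and that $\Lambda(x)+GxW_0=0$ for some real $x\ne0$.

Perturb $x$ slightly to make it nonsingular, and put $y=GxW_0$. Then

$$\|\Lambda(x)+y\|_p<\delta\|x\|_p.\tag{9}$$

Put $Z=yx^T=G(xW_0x^T)$, so that $-Z$ is stable. A small real change in $y$ makes $Z$ diagonalizable while preserving this stability and (9).

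Take $c,\Upsilon,\Xi$ from Lemma 3, and let $k$ be the order of $c$. As $\Xi$ is nonsingular, an arbitrarily small change in $\Upsilon$ makes the eigenvalues of $\Upsilon\Xi$ distinct and still positive. So, for some nonsingular $V$ and positive diagonal $D$,

$$\Upsilon\Xi=VDV^{-1}=WP',\qquad W=VDV^*\succ0,\qquad P'=(VV^*)^{-1}\succ0.$$

Put $\tilde x=\Xi^*(I\otimes x)$ and $\tilde y=\Upsilon(I\otimes x^{-T})$. Then $\tilde y\tilde x^*=WP'$. Hence $\tilde y=W\tilde xW'^T$, where $W'^T=\tilde x^{-1}P'(\tilde x^*)^{-1}\succ0$. By (7),

$$\|\Lambda_k\tilde x+\tilde y\|_p\ge\delta\|\tilde x\|_p.$$

Now $\|\tilde x-c\otimes x\|_p$ and $\|\tilde y-c\otimes y\|_p$ are $O(\varepsilon)$, and $\Lambda_k(c\otimes x)=c\otimes\Lambda(x)$. The operators $\Lambda_k$ are bounded for $\|\cdot\|_p$ uniformly in $k$, because $\Lambda$ is a finite sum of two-sided multiplications. Letting $\varepsilon\to0$ contradicts (9). □

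**Proof of Theorem 3.** (ii) $\Rightarrow$ (i). If $L_k(D)=-WDW$ with $0\ne D\in S^{nk}$, then $DL_k(D)=-(DW)^2$. The eigenvalues of $DW$ on the range of $D$ are real and nonzero. So $L_k$ has a negative pair by Lemma 1.

(i) $\Rightarrow$ (ii). Suppose some $L_k$ has a negative pair. The hypotheses and (i) pass from $L$ to $L_k$, so we may take $k=1$. By Lemma 1, there is $D=UD_0U^T$ such that $L_U(D_0)D_0$ is stable. Taking traces gives $\langle L(D),D\rangle<0$.

If $L$ were self-adjoint, it would have a negative eigenvalue on $S^n$, contrary to (i) with scalar $W$. So Proposition 1 applies. Choose $\Lambda$ so close to $L_U$ that $\Lambda(D_0)D_0$ is still stable. This contradicts Propositions 2 and 3.

The last assertion of the theorem follows from Lemma 2. □

We can now answer the question of the introduction.

**Theorem 4.** *Suppose the transformation $L$ has the $P_2$-property and has a negative pair. The following statements are equivalent.*

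(i) *Every $L_k$ has the $P_2$-property.*

(ii) *Every $L_k$ has the GUS-property.*

(iii) *$L=M_A$ for a positive definite matrix $A$.*

*If they fail, then for every sufficiently large $k$ some SDLCP$(L_k,Q)$ has two solutions.*

**Proof.** (i) $\Rightarrow$ (ii) follows from Theorem 1.

(ii) $\Rightarrow$ (iii). The $P_2$-property gives $\langle L(vv^T),vv^T\rangle>0$ for all $v\ne0$. So (N) holds, and $L=\pm M_A$ by Theorem 3. The same inequality now reads $\pm(v^TAv)^2>0$. Hence the sign is positive and $v^TAv$ never vanishes. Thus $A$ or $-A$ is positive definite, and $M_A=M_{-A}$.

(iii) $\Rightarrow$ (i). Apply Theorem 2 to $I_k\otimes A$.

If (ii) fails, Theorem 1 gives two solutions for some $k$ and $Q$. Bordering $Q$ and these solutions with zeros gives two solutions for every larger $k$. □

**Corollary 1.** *Let $L$ be a transformation that is not multiplicative. Suppose every $L_k$ has the $P_2$-property or, more generally, that* (N) *holds and every $L_k$ has the GUS-property. Then every eigenvalue of $L$ has nonnegative real part. If the restriction of $L$ to $S^n$ is normal, then $L$ is monotone.*

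**Proof.** Suppose $L(x)=\lambda x$ with $x\neq0$ and $\operatorname{Re}\lambda<0$. The matrix

$$H(x)H(\lambda x)=\operatorname{diag}(\bar\lambda xx^*,\ \lambda x^*x)$$

is stable on the range of $H(x)$. By (1) and Lemma 1, $L_4$ has a negative pair, contrary to Theorem 3. For the last assertion, a normal operator with spectrum in the closed right half-plane has a positive semidefinite symmetric part. □

The normality assumption covers every formula $\sum c_{jl}A^jX(A^T)^l$ with $A$ normal and real coefficients $c_{jl}=c_{lj}$. The next result shows how isolated $M_A$ can be among these formulas.

**Corollary 2.** *Let $A=\left[\begin{smallmatrix}1&t\\-t&1\end{smallmatrix}\right]$ with $t>1$, and let $L(X)=AXA^T+\varepsilon X$ with $\varepsilon\ge0$. The following statements are equivalent.*

(i) *Every $L_k$ has the $P_2$-property.*

(ii) *Every $L_k$ has the GUS-property.*

(iii) *$\varepsilon=0$ or $\varepsilon\ge t^2-1$.*

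**Proof.** (i) $\Rightarrow$ (ii) follows from Theorem 1.

(ii) $\Rightarrow$ (iii). For $\varepsilon>0$, $L$ satisfies (N) and is not multiplicative. It has the eigenvalue $(1+it)^2+\varepsilon$, so Corollary 1 gives $\varepsilon\ge t^2-1$.

(iii) $\Rightarrow$ (i). Theorem 2 covers $\varepsilon=0$. Otherwise write $I_k\otimes A=I+t\Omega$, with $\Omega$ skew-symmetric and orthogonal. For symmetric $D$,

$$\langle L_k(D),D\rangle=(1+\varepsilon-t^2)\|D\|_2^2+\tfrac12t^2\|D+\Omega D\Omega^T\|_2^2\ge0.$$

Suppose $X,Y\succeq0$, $D=X-Y$, and $DL_k(D)(X+Y)\preceq0$. On the range of $X+Y$, the matrix $DL_k(D)$ is diagonalizable with nonpositive eigenvalues and nonnegative trace. So it vanishes there. This gives $DL_k(D)D=0$, and both terms in the display are zero. Thus $\Omega D=-D\Omega$ and $L_k(D)=2t\Omega D$. It follows that $\Omega D^3=0$, so $D=0$. □

**Remark.** The strict inequality in the definition of a negative pair cannot be dropped from Theorem 4. In Corollary 2, take $\varepsilon=t^2-1$, $X=E_{11}$, and $Y=E_{22}$. Then $\Phi(X,Y)=-2t\Omega$ is skew-symmetric, so the $P_2^\sharp$-property fails. Yet every $L_k$ has the $P_2$-property, and $L$ is not multiplicative.

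The next example shows that normality cannot be dropped from the last assertion of Corollary 1.

**Example 3.** Let $L(X)=X-3n^{-1/2}(\operatorname{tr}X)E_{11}$ with $n\ge2$. Testing on $E_{22}$ shows that $L$ satisfies (N) and is not multiplicative. Testing on $E_{11}+n^{-1/2}I$ shows that it is not monotone.

Take $p=3/2$. For a block matrix $D=[D_{uv}]$, the matrix $[\operatorname{tr}D_{uv}]\otimes I_n/n$ is an average of unitary conjugates of $D$. Hence

$$\|D-L_k(D)\|_p\le3n^{-1/6}\|D\|_p.$$

Davies (1988) proved that, for $1<p<\infty$, the map $Z\mapsto|Z|$ on Hermitian matrices is Lipschitz for $\|\cdot\|_p$, with a constant independent of the order. The same is then true of the positive part, say with constant $C$.

A solution $X$ of SDLCP$(L_k,Q)$ is the positive part of $X-L_k(X)-Q$. So the difference $D$ of two solutions satisfies $\|D\|_p\le3Cn^{-1/6}\|D\|_p$. For large $n$ this forces $D=0$, and every $L_k$ has the GUS-property by Theorem 1.

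To sum up, the two readings of the $P_2$-property are different, and neither implies monotonicity. Among transformations whose block extensions all have the $P_2$-property, only those of the form $M_A$ can violate the stronger reading strictly. Our proof gives no explicit value for the block size in Theorem 4. We leave open the problem of estimating the least $k$ at which uniqueness fails, in particular its dependence on $\varepsilon$ in Corollary 2.
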